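# Random Errors in a Chaotic Secular Polynomial: When Do the Roots Leave the Unit Circle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogomolny, Bohigas and Lebœuf observed that the roots of $1+z^N$ stay on the unit circle under a small self-inversive random perturbation. We ask how small the perturbation must be when this crystal is replaced by a chaotic spectrum, modelled by the circular $\beta$-ensemble. The errors in the coefficients are independent Gaussians of total variance $\varepsilon^2$, each carrying a vanishing share of it. For $3-2\sqrt2<\beta<3+2\sqrt2$ we prove that the first roots leave the circle when $\varepsilon$ is of order $N^{-\kappa}$, with $\kappa=\frac2{\beta+1}+\frac{\beta+1}{4\beta}$. For $\beta=1,2,4$ this gives $\kappa=3/2,\ 25/24,\ 57/80$. We find the limit laws of the threshold and of the number of roots lost. Both follow from a limit theorem for the lowest local maxima of the modulus of the secular polynomial: these form a Poisson process whose random intensity is a Gaussian multiplicative chaos. The first roots to leave are not the closest pair. For all other $\beta>0$, and errors of equal variance, the threshold is $N^{-\sqrt{2/\beta}+o(1)}$.

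## 1 Introduction

The spectrum of a quantum map, or of a semiclassical transfer operator, is the set of roots of a secular polynomial $P$ of high degree $N$. Unitarity places these roots on the unit circle $\mathcal C$. Periodic-orbit theory gives the coefficients of $P$ only approximately. The self-inversive (SI) symmetry $a_{N-k}=\bar a_k$ can be imposed on the approximation, but two roots may still collide and move off $\mathcal C$, and two levels are then lost.

Bogomolny, Bohigas and Lebœuf [1] studied this mechanism by adding SI Gaussian noise to $1+z^N$. The fraction of roots on $\mathcal C$ stays at one along a plateau and then falls to $1/\sqrt3$. They explained the plateau by the finite perturbation needed to make two equally spaced roots meet. The spectra that motivate their model, however, have random matrix statistics. Our purpose is to find the width of the plateau when the unperturbed spectrum is of that kind. In other words, how accurately must the coefficients be known if no level is to be lost?

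The answer depends on the *lowest* local maxima of $|P|$ on $\mathcal C$, which do not seem to have been studied. A maximum can be low because two roots are close, or because $|P|$ is small throughout a neighbourhood. Each effect is well understood by itself. The smallest gaps are Poissonian [2, 3, 4]. The field $\log|P|$ is logarithmically correlated, its highest values are known precisely [5, 6, 7], and powers of $|P|$ converge to Gaussian multiplicative chaos [8, 9]. The two effects also meet in the negative moments of $|P'|$ at the roots [10]. None of these results determines the lowest maxima, which turn out to arise from a compromise between the two. Deterministic conditions for an SI perturbation to keep the roots on $\mathcal C$ are given in [11, 12].

In Section 2 we relate the loss of roots to the heights of the maxima. Section 3 gives the limit laws for $3-2\sqrt2<\beta<3+2\sqrt2$, a range that contains the three classical ensembles. Section 4 gives the exponent outside this range. The longer computations are in the appendices.

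Besides classical results we use two recent ones, stated where they are needed. Section 3 uses the two-point Fisher–Hartwig formula of Chhaibi, Méliot, Najnudel and Nikeghbali [13], which for $\beta=2$ goes back to Widom [14]. Section 4 uses a theorem of Lambert [8].

## 2 Some General Properties of the Humps

Fix $\beta>0$. Let $\theta_1,\dots,\theta_N$ have the law
$$
\frac1{Z_N}\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^\beta\prod_j\frac{d\theta_j}{2\pi},\qquad Z_N=\frac{\Gamma(1+\beta N/2)}{\Gamma(1+\beta/2)^N},\tag{2.1}
$$
and write $\mathbb E_N$ for the corresponding average. Let $P(z)=\sum a_kz^k$ have the roots $e^{i\theta_j}$, with $|a_N|=1$ and $a_{N-k}=\bar a_k$. This fixes $P$ up to a sign, which plays no role. For $t>-1$, Morris's integral gives
$$
m_N(t)=\mathbb E_N|P(1)|^t=\prod_{k=0}^{N-1}\frac{\Gamma(1+\beta k/2)\,\Gamma(1+t+\beta k/2)}{\Gamma(1+t/2+\beta k/2)^2}\sim F_\beta(t)\,N^{t^2/2\beta},\tag{2.2}
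$$
which defines $F_\beta(t)>0$.

The error is $\varepsilon W$, where $W(z)=\sum_{k=0}^N\omega_kz^k$ and $\omega_{N-k}=\bar\omega_k$. The $\omega_k$ with $k\le N/2$ are centred Gaussians, independent of each other and of $P$. They are complex and rotation invariant for $k<N/2$, and real for $k=N/2$. Their variances $\sigma_k^2=\mathbb E|\omega_k|^2$ are arbitrary, subject to
$$
\sum_{k=0}^N\sigma_k^2=1,\qquad \max_k\sigma_k\to0\quad(N\to\infty).\tag{2.3}
$$
Let $K(\varepsilon)$ be the number of roots of $P+\varepsilon W$ in $|z|<1$, so that $2K(\varepsilon)$ roots are missing from $\mathcal C$. The width of the plateau is
$$
\varepsilon_*=\inf\{\varepsilon>0:K(\varepsilon)>0\}.
$$

The functions $f(\theta)=e^{-iN\theta/2}P(e^{i\theta})$ and $\xi(\theta)=e^{-iN\theta/2}W(e^{i\theta})$ are real for real $\theta$. The process $\xi$ is stationary, with covariance $r_N(\theta)=\sum\sigma_k^2e^{i(k-N/2)\theta}$. We write "w.h.p." for "with probability tending to one". Bernstein's inequality and a union bound on a grid give, w.h.p.,
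$$
|\xi|+|\xi'|/N\le C\sqrt{\log N}\qquad\text{for }|\Im\theta|\le1/N.\tag{2.4}
$$

The roots cut $\mathcal C$ into $N$ gaps. On each gap $\log|f|$ is strictly concave, so $|f|$ forms a single *hump*. For the $j$-th gap we denote the midpoint by $x_j$, the length by $\ell_j$, the position of the maximum by $t_j$, and the height by $h_j=|f(t_j)|$.

Given $P$, the variable $\zeta_j=-\xi(t_j)\operatorname{sgn}f(t_j)$ is standard normal. We call the hump *submerged* if $\varepsilon\zeta_j\ge h_j$, and let $K'(\varepsilon)$ be the number of submerged humps. The function $f+\varepsilon\xi$ changes sign between the tops of any two adjacent humps that are not submerged. It therefore has at least $N-2K'$ real zeros per period, and
$$
K(\varepsilon)\le K'(\varepsilon),\qquad \varepsilon_*\ge\min_jh_j\big/\max_{\mathbb R}|\xi|.\tag{2.5}
$$
For the crystal $1+z^N$ all heights equal $2$, so w.h.p. its plateau has width at least $c/\sqrt{\log N}$.

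To count low humps, take an ordered pair of roots at $x\pm\ell/2$, with $0<\ell<2\pi$. Let $Q$ be the monic polynomial formed from the other $N-2$ roots, and put $q(\theta)=|Q(e^{i\theta})|$ and $q_\pm=q(x\pm\ell/2)$. By (2.1), for every $\varphi\ge0$,
$$
\mathbb E_N\sum_{\rm pairs}\varphi=D_N\int\frac{dx}{2\pi}\int_0^{2\pi}d\ell\,\Big(2\sin\frac\ell2\Big)^\beta\,\mathbb E_{N-2}\big[(q_-q_+)^\beta\varphi\big],\tag{2.6}
$$
where
$$
D_N=\frac{N(N-1)Z_{N-2}}{2\pi Z_N}\sim\frac{(2/\beta)^\beta\,\Gamma(1+\beta/2)^2}{2\pi}N^{2-\beta}.
$$
If the pair bounds a gap, concavity of $\log q$ on that gap gives
$$
h\ge4\sin^2(\ell/4)\,q(x)\ge(\ell/\pi)^2\sqrt{q_-q_+}.\tag{2.7}
$$
Put $\alpha=(\beta+1)/2$ and take $0<\tau<2\beta+1$. We bound the indicator of $\{h\le H\}$ by $(H/h)^\tau$ and use (2.7), the Cauchy–Schwarz inequality and (2.2). For any interval $I\subset(0,\infty)$ this gives
$$
\mathbb E_N\#\{j:h_j\le H,\ N\ell_j\in I\}\le C_\tau H^\tau N^{1+\tau^2/2\beta}\int_Iy^{2(\alpha-\tau)-1}dy.\tag{2.8}
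$$

This bound already shows the two regimes. The exponent $(1+\tau^2/2\beta)/\tau$ is smallest at $\tau=\sqrt{2\beta}$, but the integral converges at the origin only for $\tau<\alpha$. Very short gaps therefore matter when $\alpha<\sqrt{2\beta}$, that is, when $3-2\sqrt2<\beta<3+2\sqrt2$.

## 3 The End of the Plateau

In this section and in the appendices we assume $3-2\sqrt2<\beta<3+2\sqrt2$. We put
$$
g=\frac{\alpha^2}{2\beta}=\frac{(\beta+1)^2}{8\beta},\qquad s=2\beta-\alpha,\qquad\kappa=\frac{1+g}\alpha,\qquad b=\frac{1-g}{2\alpha}.\tag{3.1}
$$
Then $\frac12\le g<1$, $s>-\frac14$ and $0<b<\frac12$. We shall often use
$$
\kappa-\frac\alpha\beta=2b,\qquad\frac s\beta=2-\frac\alpha\beta,\qquad2\beta-2-\frac{s^2}\beta=-2g.\tag{3.2}
$$

### 3.1 A theorem concerning the lowest humps

The traces $p_k=\sum_je^{ik\theta_j}$ converge in law to independent complex Gaussians with $\mathbb E|p_k|^2=2k/\beta$ [15]. For these limiting variables, and since $g<1$, the limit
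$$
\mu(d\theta)=\lim_{n\to\infty}\exp\Big(\sum_{k\le n}\frac{\alpha\,\Re(p_ke^{-ik\theta})-g}{k}\Big)\frac{d\theta}{2\pi}\tag{3.3}
$$
exists almost surely and its mass converges in $L^1$ (see [16]). This is the Gaussian multiplicative chaos corresponding to $|P|^{-\alpha}$.

The law of its total mass $\mathcal M$ was predicted by Fyodorov and Bouchaud [17] and proved by Remy [18]. It is the law of $\mathcal E^{-g}/\Gamma(1-g)$, where $\mathcal E$ is a standard exponential variable. Hence
$$
\Psi(y):=\mathbb Ee^{-y\mathcal M}=\int_0^\infty\exp\Big(-t-\frac{y\,t^{-g}}{\Gamma(1-g)}\Big)dt.\tag{3.4}
$$
We rescale the heights by
$$
u_j=A_\beta\,(N^\kappa h_j)^\alpha,\qquad A_\beta=\frac{(4/\beta)^\beta\,\Gamma(1+\beta/2)^2}{\pi(\beta+1)}\,F_\beta(s).\tag{3.5}
$$

**Theorem 1.** *Let $3-2\sqrt2<\beta<3+2\sqrt2$. The point process $\Xi_N=\sum_j\delta_{(x_j,u_j)}$ on $(\mathbb R/2\pi\mathbb Z)\times[0,\infty)$ converges in law to a process which, given $\mu$, is Poisson with intensity $\mu(dx)\,du$. In particular, for $y>0$,*
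$$
\mathbb P\big(N^\kappa\min_jh_j>y\big)\to\Psi(A_\beta y^\alpha).\tag{3.6}
$$
*Moreover, for every $\delta>0$, w.h.p. all gaps with $h_j\le N^{-\kappa}\log N$ satisfy*
$$
N^{-1-b-\delta}\le\ell_j\le N^{-1-b+\delta}.\tag{3.7}
$$

The last statement follows at once from (2.8). For the gaps that are too long take $\tau=\alpha+\delta'$, and for those that are too short take $\tau=\alpha-\delta'$. By (3.2), both bounds equal $C(\log N)^\tau N^{-2\delta\delta'+\delta'^2/2\beta}$, which tends to zero if $\delta'$ is small.

For the rest, fix $\eta>0$ with $3\eta<b$. We call $Q$ *flat at $x$* if
$$
|Q(z)/Q(e^{ix})-1|\le N^{-\eta/2}\qquad\text{for }|z-e^{ix}|\le N^{-1-2\eta}.
$$
We call a gap *regular* if $\ell\le N^{-1-3\eta}$ and $Q$ is flat at its midpoint. For a regular gap, uniformly for $w$ in compact subsets of $\mathbb C$,
$$
h=(1+o(1))\,\ell^2q(x)/4,\qquad f(x+\ell w/2)/f(t_j)=1-w^2+o(1).\tag{3.8}
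$$
The following facts are proved in Appendix B.

**Proposition.**

(a) *W.h.p. every gap with $h\le N^{-\kappa}\log N$ is regular.*

(b) *For nonincreasing $\phi\ge0$, we have $\mathbb E_N\sum_{\rm regular}\phi(u_j)\le C\int_0^\infty\phi(u/2)\,du$.*

(c) *Fix $L$ and consider the regular gaps with $u_j\le L$. Their number is uniformly integrable in $N$. The probability that two of their midpoints are within distance $\rho$ tends to zero as $N\to\infty$ and then $\rho\to0$. Couples of midpoints at distance at least $\rho$ have mean density at most $C_{L,\rho}\,dx\,dx'$.*

The convergence of $\Xi_N$ is deduced in Appendix C. Since $g\ge\frac12$, the mass $\mathcal M$ has infinite variance for every $\beta$. The method of factorial moments, which works for the smallest gaps, is therefore not available here.

### 3.2 The number of roots leaving $\mathcal C$

**Theorem 2.** *Let $3-2\sqrt2<\beta<3+2\sqrt2$, let the errors satisfy (2.3), and put*
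$$
c_\beta=A_\beta\,\frac{2^{\alpha/2-1}\,\Gamma\big((\alpha+1)/2\big)}{\sqrt\pi}.
$$
*For every $\lambda>0$, $K(\lambda N^{-\kappa})$ converges in law to a Poisson variable with random mean $c_\beta\lambda^\alpha\mathcal M$. Furthermore,*
$$
\mathbb P\big(N^\kappa\varepsilon_*>\lambda\big)\to\Psi(c_\beta\lambda^\alpha).\tag{3.9}
$$

*Proof.* Put $\varepsilon=\lambda N^{-\kappa}$. A hump is submerged exactly when $u_j\le A_\beta\lambda^\alpha(\zeta_j)_+^\alpha$. By (2.4) and (a), w.h.p. all submerged humps are regular. By (b) and the Gaussian tail, the mean number of submerged regular humps with $u_j>L$ tends to zero as $L\to\infty$, uniformly in $N$.

Consider now the humps with $u_j\le L$. Given $P$, the covariance of $\zeta_i$ and $\zeta_j$ is $\pm r_N(t_i-t_j)$. This differs from $\pm r_N(x_i-x_j)$ by $O(N^{-3\eta})$, because $|r_N'|\le N/2$. Also $\int_0^{2\pi}r_N^2\,d\theta\le2\pi\max\sigma_k^2\to0$. By (c), all these covariances tend to zero in probability.

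In the limit, the $\zeta_j$ are thus independent standard normal marks on the process of Theorem 1. Consequently $K'(\varepsilon)$ converges to a Poisson variable with mean $A_\beta\lambda^\alpha\,\mathbb E\zeta_+^\alpha\,\mathcal M=c_\beta\lambda^\alpha\mathcal M$.

At the submerged humps, the ratios $T_j=\varepsilon\zeta_j/h_j$ and $\varepsilon/h_j$ converge in law to finite limits, and the limits of the $T_j$ exceed $1$ almost surely. By (2.4) and (3.8),
$$
(f+\varepsilon\xi)(x_j+\ell_jw/2)/f(t_j)=1-w^2-T_j+o(1)
$$
on compact sets of $w$. By Rouché's theorem this function vanishes near $w=\pm i\sqrt{T_j-1}$. Each submerged hump therefore produces a pair of roots off $\mathcal C$, and different humps produce different pairs by (c). Together with (2.5), this gives $K=K'$ w.h.p.

Finally, $K'$ is nondecreasing in $\varepsilon$, so
$$
\{K'(\varepsilon)=0\}\subset\{\varepsilon_*>\varepsilon\}\subset\{K(\varepsilon)=0\}.
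$$
This proves (3.9). ∎

The limit does not depend on how the variance is shared among the coefficients.

The same local picture identifies the most dangerous deterministic error. Any SI polynomial $W$ satisfies $|\xi|\le\sqrt{N+1}\,\|W\|_2$, where $\|W\|_2$ is the Euclidean norm of its coefficients. A Dirichlet kernel centred on the lowest hump attains this bound. By (2.5) and Rouché's theorem, the distance from $P$ to the SI polynomials having a root off $\mathcal C$ is therefore $(1+o(1))\min_jh_j/\sqrt N$ in probability. Its limit law is given by (3.6).

### 3.3 The three classical ensembles

The table compares the gaps of the first roots to leave with the smallest gap, which has order $N^{-1-1/(\beta+1)}$ [2, 3, 4]. The third column is understood up to a factor $N^{o(1)}$.

| | width of the plateau | gap of the first pair to leave | smallest gap | $g$ |
|---|---|---|---|---|
| COE | $N^{-3/2}$ | $N^{-5/4}$ | $N^{-3/2}$ | $1/2$ |
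| CUE | $N^{-25/24}$ | $N^{-55/48}$ | $N^{-4/3}$ | $9/16$ |
| CSE | $N^{-57/80}$ | $N^{-167/160}$ | $N^{-6/5}$ | $25/32$ |

Since $b<1/(\beta+1)$, the first roots to leave are much farther apart than the closest pair.

For the COE we have $m_N(1)=Z_{N+1}/Z_N$, so $F_1(1)=\sqrt{2/\pi}$ and $c_1=1/2\pi$. Then (3.9) reads
$$
\mathbb P\big(N^{3/2}\varepsilon_*>\lambda\big)\to\int_0^\infty\exp\Big(-t-\frac{\lambda}{2\pi^{3/2}\sqrt t}\Big)dt.
$$
For the CUE, $A_2=4\,G(9/4)^2/(3\pi\,G(7/2))$, where $G$ is Barnes's function. The CUE coefficients $a_k$ have mean square one. If the error is shared equally among them, the first level is lost when the error per coefficient reaches the order $N^{-37/24}$.

## 4 The Frozen Regime

Outside the range of Section 3, the exponent is fixed by the deepest valleys of $\log|P|$.

**Theorem 3.** *Let $0<\beta\le3-2\sqrt2$ or $\beta\ge3+2\sqrt2$, and let all $\sigma_k$ be equal. Then, in probability,*
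$$
\frac{\log\min_jh_j}{\log N}\to-\sqrt{2/\beta},\qquad\frac{\log\varepsilon_*}{\log N}\to-\sqrt{2/\beta}.
$$

We use two results from [8]. First, for every $\delta>0$, w.h.p. all gaps are shorter than $N^{-1+\delta}$ (Corollary 1.8 there). Second, for $0<\gamma<\sqrt{2\beta}$ and $\varrho=1-(\log N)^6/N$,
$$
I(\gamma):=\int_0^{2\pi}|P(\varrho e^{i\theta})|^{-\gamma}d\theta=N^{\gamma^2/2\beta+o(1)}\quad\text{in probability}.\tag{4.1}
$$
Indeed, $I(\gamma)/\mathbb EI(\gamma)$ converges in law to a positive finite variable by Theorem 1.4 of [8], and $\mathbb EI(\gamma)$ is given by the Gaussian moment asymptotics used in its proof.

*Proof.* Write $\kappa_0=\sqrt{2/\beta}$. By (2.4) and (2.5), it suffices to bound $\min h_j$ from below and $\varepsilon_*$ from above.

For the lower bound, apply (2.8) with $H=N^{-\kappa_0-\delta'}$, $I=(0,N^\delta)$ and $\tau$ slightly smaller than $\sqrt{2\beta}\le\alpha$. The result tends to zero if $\delta$ is small compared with $\delta'$. Hence $\min h_j\ge N^{-\kappa_0-\delta'}$ w.h.p.

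For the upper bound, note that for $\gamma'<\gamma$,
$$
I(\gamma)\le I(\gamma')\,\big(\min_{|z|=\varrho}|P|\big)^{-(\gamma-\gamma')}.
$$
Take $\gamma$ and $\gamma'$ close to $\sqrt{2\beta}$. Then (4.1) gives, w.h.p., a point of modulus $\varrho$ at which $|P|\le N^{-\kappa_0+\delta}$. By the minimum principle there is also such a point $e^{i(x+i/N)}$ of modulus $e^{-1/N}$, and we choose $x$ as a function of $P$ alone. Since $f$ has only real zeros, $|f(x+iy)|$ increases with $|y|$. Thus $\phi(w)=f(x+w/N)$ satisfies $|\phi|\le2N^{-\kappa_0+\delta}$ on the segment $[-i,i]$.

We extend this bound to any fixed disc $|w|\le R$. By (2.2) with $t=2$, we have $\max_{\mathcal C}|P|\le N^C$ w.h.p. Bernstein's inequality then gives $|\phi^{(k)}(0)|\le N^C$ for all $k$. The Taylor polynomial of $\phi$ of degree $D=\lceil\log N/\sqrt{\log\log N}\rceil$ therefore approximates $\phi$ on the disc better than any power of $1/N$. By the Bernstein–Walsh inequality, its maximum on the disc is at most $C_R^D=N^{o(1)}$ times its maximum on $[-i,i]$. So $|\phi|\le N^{-\kappa_0+\delta+o(1)}$ on the disc.

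Take $\varepsilon=N^{-\kappa_0+2\delta}$ and put $F(w)=\varepsilon^{-1}(f+\varepsilon\xi)(x+w/N)$. Then $F$ converges in law, locally uniformly in $\mathbb C$, to the stationary Gaussian process $\xi_\infty$ with covariance $\sin(w/2)/(w/2)$.

If $K(\varepsilon)=0$, then $F'^2-FF''\ge0$ on the real line. On the other hand, $(\xi_\infty,\xi_\infty',\xi_\infty'')$ is a nondegenerate Gaussian vector, so $\xi_\infty'^2-\xi_\infty\xi_\infty''$ is negative at the origin with positive probability. By ergodicity it is almost surely negative somewhere. Hence $K(\varepsilon)>0$ w.h.p. ∎

## 5 Concluding remarks

A chaotic spectrum is far more fragile than the crystal of [1]. Its plateau has a width that is a negative power of $N$, and the exponent changes form at $\beta=3\pm2\sqrt2$. Between these two values we have obtained the full limit law. Outside them we have only the exponent, and only for equal variances.

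Our errors are independent of the spectrum. This is a modelling assumption, as is the independence of the coefficients in [1], and we make no claim about the errors of any particular periodic-orbit sum.

The usual dictionary between the CUE and the Riemann zeta function suggests that the lowest local maximum of $|\zeta(\frac12+it)|$ on a typical unit interval at height $T$ is $(\log T)^{-25/24+o(1)}$. We leave this as a conjecture.

## Appendix A

We collect here the moment estimates for $P$. Steps 2 and 3 allow negative exponents and points inside the disc. For nonnegative exponents on $\mathcal C$, see [19]. An oscillatory correction similar to that of step 2 appears in [13].

**1. The recursion.** Let $\gamma_0,\gamma_1,\dots$ be independent and rotation invariant, with $|\gamma_k|^2$ of law Beta$(1,\beta(k+1)/2)$. Define $\Phi_0=1$, $B_0(z)=z$ and
$$
\Phi_{k+1}=\Phi_k\,(1-\gamma_kB_k),\qquad B_{k+1}(z)=z\,\frac{B_k(z)-\bar\gamma_k}{1-\gamma_kB_k(z)}.
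$$
Then $\Phi_k$ is a polynomial of degree at most $k$ with no zeros in the closed disc. Also $|B_k|\le1$ in the disc and $|B_k|=1$ on $\mathcal C$. By Killip and Nenciu [20] (see also [6]), $|P|$ has the law of $|\Phi_{N-1}(1-\gamma_*B_{N-1})|$, where $\gamma_*$ is independent and uniform on $\mathcal C$.

Suppose that $H(\gamma)$ has bounded $C^4$ norm on $|\gamma|\le\frac12$, and that $|H|$ has bounded averages over the circles $|\gamma|={\rm const}\le1$. Taylor's formula and rotation invariance give
$$
\mathbb EH(\gamma_k)=H(0)+\frac2{\beta k}\,\partial\bar\partial H(0)+O(k^{-2}),\qquad k\ge1.\tag{A.1}
$$
Let $|B^i|\le1$, and let the negative parts of the real numbers $s_i$ have sum less than $1$. By Hölder's inequality, $H=\prod_i|1-\gamma B^i|^{s_i}$ satisfies the assumptions, and $\partial\bar\partial H(0)=\frac14|\sum s_iB^i|^2$. The steps involving $\gamma_0$ and $\gamma_*$ then cost only a constant factor. In particular,
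$$
\mathbb E\prod_i|\Phi_n(z_i)|^{s_i}\le Cn^{(\sum s_i)^2/2\beta}\tag{A.2}
$$
if all $s_i\ge0$ and $|z_i|\le1$. The same bound holds for a single point of $\mathcal C$ and any exponent greater than $-1$.

**2. Separated points.** Let $|z_i|\le1$, let the $s_i$ be as above, and let $1\le n\le N-1$. Assume that $|1-z_i\bar z_j|\ge c/n$ for all $(i,j)$, except for the diagonal pairs with $z_i\in\mathcal C$. We claim that
$$
\mathbb E_N\prod_i|P(z_i)|^{s_i}\le C(N/n)^{\nu}\ \mathbb E\prod_i|\Phi_n(z_i)|^{s_i},\qquad\nu=\frac1{2\beta}\sum_{z_i\in\mathcal C}s_i^2.\tag{A.3}
$$
If $n=N-1$, only the step $\gamma_*$ remains and no separation is needed.

For $B=(B^i)$ put
$$
U(B)=\frac1{2\beta}{\sum_{i,j}}'\frac{s_is_jB^i\overline{B^j}}{1-z_i\bar z_j},
$$
where the prime omits the excepted pairs. The function $U$ is real, and it is $O(n)$ together with its derivatives. Let $B^i=B_k(z_i)$ and $zB=(z_iB^i)$. Then
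$$
\frac1{2\beta}\Big|\sum s_iB^i\Big|^2=\nu+U(B)-U(zB).
$$
Write $B^+=(B_{k+1}(z_i))$ as a function of $\gamma=\gamma_k$. For $k\ge n$, apply (A.1) to
$$
H(\gamma)=\prod_i|1-\gamma B^i|^{s_i}\exp\frac{U(B^+)-U(zB)}{k+1}.
$$
Here $H(0)=1$ and $\partial\bar\partial H(0)=\frac14|\sum s_iB^i|^2+O(n/k)$. Conditionally on $\gamma_0,\dots,\gamma_{k-1}$, we obtain
$$
\mathbb E\Big[\prod_i|1-\gamma_kB^i|^{s_i}\,e^{U(B^+)/(k+1)}\Big]\le\exp\Big(\frac{U(B)+\nu}k+\frac{Cn}{k^2}\Big).
$$
Iterating this proves (A.3), because $U/k$ and $\sum_{k\ge n}n/k^2$ are bounded.

**3. Nearby points.** Let $0<t\le1$, $S-t>-1$, $|z|\le1$ and $|z-e^{ix}|\le C/n$. We claim that for every $\delta>0$,
$$
\mathbb E\,|\Phi_n(e^{ix})|^{S-t}|\Phi_n(z)|^t\le C_\delta\,n^{S^2/2\beta+\delta}.\tag{A.4}
$$
The same bound then holds for $P$, with $n=N$.

Put $y=B_k(z)/B_k(e^{ix})$ and $\gamma=\gamma_kB_k(e^{ix})$. Given the past, $\gamma$ has the law of $\gamma_k$. One step multiplies the product in (A.4) by $|1-\gamma|^{S-t}|1-\gamma y|^t$ and replaces $y$ by $ze^{-ix}M_\gamma y$, where
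$$
1-M_\gamma y=\frac{(1-y)(1-|\gamma|^2)}{(1-\gamma y)(1-\bar\gamma)}.
$$
Define
$$
\mathcal LJ(y)=\partial_\gamma\bar\partial_\gamma\big[\,|1-\gamma|^{S-t}|1-\gamma y|^tJ(M_\gamma y)\big]_{\gamma=0}.
$$
Direct computation gives, for $y\ne1$,
$$
\mathcal L1=\tfrac14|S-t(1-y)|^2\le\tfrac14S^2+C|1-y|^t,\qquad\mathcal L|1-y|^t=\big[\tfrac14S^2-t(1+S-t)\big]|1-y|^t.
$$
Since $1+S-t>0$, the function $J_0=1+A|1-y|^t$ satisfies $\mathcal LJ_0\le\frac14S^2J_0$ when $A$ is large.

We smooth it by setting $J=1+A(|1-y|^2+\epsilon^2)^{t/2}$. The operator $\mathcal L$ has order two, and its coefficients of order $j$ are $O(|1-y|^j)$. By scaling, $|1-y|^j|\nabla^j(J-J_0)|\le C\epsilon^t$ for $j\le2$. Hence $\mathcal LJ\le(\frac14S^2+C\epsilon^t)J$ on the closed disc.

Multiplying the argument of $J$ by $ze^{-ix}$ changes $J$ by a factor at most $1+C_\epsilon/n$. So by (A.1), step $k$ multiplies the mean of the product times $J$ by at most
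$$
\exp\Big(\frac{S^2+4C\epsilon^t}{2\beta k}+\frac{C_\epsilon}{k^2}+\frac{C_\epsilon}n\Big).
$$
Since $1\le J\le C$, a small enough $\epsilon$ gives (A.4).

**4. Two consequences.** Let $1/(2N)\le r\le\frac12$, and put $z_r=(1-r)e^{ix}$ and $\Delta=|e^{ix}-e^{ix'}|$. For $0<t<\frac12$,
$$
\mathbb E_N|P(e^{ix})|^s|P(z_r)|^{-t}\le Cr^{-(s-t)^2/2\beta}(Nr)^{s^2/2\beta}.\tag{A.5}
$$
If $r\le\Delta\le2r$, or if $\Delta\le r\le2/N$, then for every $\delta>0$,
$$
\mathbb E_N|P(e^{ix})|^s|P(e^{ix'})|^s|P(z_r)|^\alpha\le C_\delta\,r^{-(2s+\alpha)^2/2\beta-\delta}(Nr)^{s^2/\beta}.\tag{A.6}
$$

To prove these, use (A.3) with $n=N-1$ if $r\le2/N$, and with $n=\lfloor1/r\rfloor$ otherwise. This is allowed because $s>-\frac14$.

For (A.5), the location of the zeros of $\Phi_n$ gives $|\Phi_n(z_r)|\ge(1-r)^n|\Phi_n(e^{ix})|$, and (A.2) applies with the exponent $s-t$. For (A.6), use (A.2) if $s\ge0$. If $s<0$, then $\alpha<1$, and we use the Cauchy–Schwarz inequality followed by (A.4) with $t=\alpha$ and $S=2s+\alpha$.

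**5. Fixed points.** Theorem A of [13] implies that, for any exponent $t>-1$ and any $\rho>0$,
$$
\mathbb E_N|P(e^{ix})|^t|P(e^{ix'})|^t=(1+o(1))\,m_N(t)^2\,\Delta^{-t^2/\beta}\qquad\text{uniformly for }\Delta\ge\rho.\tag{A.7}
$$
We also need the law of the traces under such a weight. Put $\mathbf e_x=(e^{ikx})_{k\ge1}$ and $p=(p_k)_{k\ge1}$. Take one point $x_1$, or two distinct points $x_1,x_2$, and weight (2.1) by $\prod_i|P(e^{ix_i})|^s$. Then, in the sense of finite-dimensional laws,
$$
p\ \text{converges to its Gaussian limit shifted by }-\frac s\beta\sum_i\mathbf e_{x_i}.\tag{A.8}
$$
Weights of this kind are treated in Section 12 of [13]. We give a short derivation by Johansson's change of variables [15].

Let $V$ be a real trigonometric polynomial of mean zero. Johansson's theorem states that $\mathbb E_Ne^{\sum V(\theta_j)}\to\exp(\frac2\beta\sum_{k\ge1}k|\hat V_k|^2)$. Choose a real trigonometric polynomial $v$ such that the kernel $k(\theta,\theta')=\frac12(v(\theta)-v(\theta'))\cot\frac{\theta-\theta'}2$ satisfies
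$$
\beta\int k(\theta,\theta')\frac{d\theta'}{2\pi}=-V(\theta).
$$
In the integral $\mathbb E_N[e^{\sum V}\prod_i|P(e^{ix_i})|^s]$, substitute $\theta_j+v(\theta_j)/N$ for $\theta_j$, and write $x_i=y_i+v(y_i)/N$. Every chord is multiplied by $\exp(k/N+k_2/N^2+O(N^{-3}))$, where $k$ and $k_2$ are trigonometric polynomials.

Restrict to the event that the finitely many traces involved are $O(N^{1/3})$. By Johansson's theorem its complement has probability $O(e^{-N^{1/3}})$, so by Hölder's inequality the complement is negligible both before and after the substitution. On this event, the Vandermonde factor cancels $\sum V(\theta_j)$. The integrand becomes the one with $V=0$ and points $y_i$, multiplied by
$$
\exp\Big(c(V)-\frac s\beta\sum_iV(x_i)+o(1)\Big),
$$
where $c(V)$ does not depend on $s$ or on the $x_i$. The case $s=0$ identifies $c(V)$, and (A.7) allows us to replace $y_i$ by $x_i$. The Laplace transforms therefore converge, which proves (A.8).

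## Appendix B

We prove the Proposition. Let $\mathbb P^x$ be the law of $Q$ obtained by weighting $\mathbb P_{N-2}$ with $q(x)^s/m_{N-2}(s)$. Choose $\delta>0$ so small that $\alpha\delta+\delta+2\eta<1-g$. This is possible because $3\eta<b<1-g$.

**1. Flatness.** Let $R(x)$ be the maximum of $|Q(z)|/q(x)$ over $|z-e^{ix}|\le1/N$. By subharmonicity, $R(x)^{1/2}$ is at most a constant times the average of $(|Q(z)|/q(x))^{1/2}$ over the disc of radius $2/N$. For $|z|>1$ we have $|Q(z)|=|z|^{N-2}|Q(1/\bar z)|$. Thus (A.4), with $S=s$ and $t=\frac12$, gives $\mathbb E^xR(x)^{1/2}\le CN^{\eta/4}$, and
$$
\mathbb P^x\big(R(x)>N^\eta\big)\le CN^{-\eta/4}.\tag{B.1}
$$
By Schwarz's lemma, $Q$ is flat at $x$ as soon as $R(x')\le N^\eta$ for some $x'$ with $|x'-x|\le N^{-1-3\eta}$.

By (3.7), to prove (a) we need only consider gaps with $N^{-2}\le\ell\le N^{-1-3\eta}$. If such a gap is not regular, then $R>N^\eta$ at both of its endpoints. Repeat the derivation of (2.8) with $\tau=\alpha$, using $(q_-q_+)^{s/2}\le\frac12(q_-^s+q_+^s)$ and (B.1). The mean number of such gaps with $h\le N^{-\kappa}\log N$ is at most $C(\log N)^{\alpha+1}N^{-\eta/4}$. This proves (a).

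**2. One regular gap.** A pair with $\ell\le N^{-1-3\eta}$ and $Q$ flat at $x$ automatically bounds a gap. In (2.6) we replace $\ell$ by the variable
$$
\tilde u=A_\beta N^{1+g}\big(\ell^2q(x)/4\big)^\alpha=(1+o(1))\,u.
$$
The constant $A_\beta$ was chosen so that
$$
D_N\,\ell^\beta q(x)^{2\beta}\,d\ell=(1+o(1))\,\frac{q(x)^s}{m_{N-2}(s)}\,d\tilde u.\tag{B.2}
$$
Hence, uniformly in $\varphi\ge0$,
$$
\mathbb E_N\sum_{\rm regular}\varphi=(1+o(1))\int\frac{dx}{2\pi}\int_0^\infty d\tilde u\ \mathbb E^x\big[\varphi\,\mathbf 1_{\rm regular}\big].\tag{B.3}
$$
This proves (b).

For bounded $\varphi$ supported in $\tilde u\le L$, the indicator in (B.3) can be dropped with an error $o(1)$. Flatness has high $\mathbb P^x$-probability by (B.1). Moreover, (2.2) and Markov's inequality give $q(x)\ge N^{s/\beta-\delta'}$ with high $\mathbb P^x$-probability, for any $\delta'>0$. By (3.2) this forces $\ell\le CN^{-1-b+\delta'/2}$, which is less than $N^{-1-3\eta}$ for small $\delta'$.

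**3. Two regular gaps.** Flatness implies that two distinct regular gaps have no common endpoint and that $\Delta=|e^{ix}-e^{ix'}|\ge\frac12N^{-1-2\eta}$. Every distance between an endpoint or midpoint of one gap and an endpoint or midpoint of the other is therefore $(1+o(1))\Delta$.

Let $\hat Q$ be formed from the remaining $N-4$ roots, and put $\hat q(\theta)=|\hat Q(e^{i\theta})|$. Then $q(x)=(1+o(1))\Delta^2\hat q(x)$ and $\hat q(x\pm\ell/2)=(1+o(1))\hat q(x)$, and likewise at $x'$. The density of the four roots is
$$
(1+o(1))\,D_N^2\,(\ell\ell')^\beta\Delta^{4\beta}\big(\hat q(x)\hat q(x')\big)^{2\beta}.
$$
Applying (B.2) to each gap, we find for the sum over ordered couples of regular gaps with $u,u'\le L$:
$$
\mathbb E_N\sum\varphi\le(1+o(1))\,\frac{L^2}{m_N(s)^2}\iint\frac{dx\,dx'}{(2\pi)^2}\,\Delta^{2\beta-2}\,\mathbb E_{N-4}\big[\hat q(x)^s\hat q(x')^s\,\bar\varphi\big].\tag{B.4}
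$$
Here $\bar\varphi$ is the supremum of $\varphi\ge0$ over the admissible $\ell,\ell'$. With (A.7), this proves the last assertion of (c).

**4. Close couples.** By (3.2) and (A.7), the density in (B.4) behaves like $\Delta^{-2g}$, which is not integrable. We therefore discard a few atypical gaps, as in the construction of the chaos in [16].

Let $\rho\le\frac12$ be a power of $2$. Call a gap *typical* if
$$
|P(z_r)|\ge r^{\alpha/\beta+\delta}\qquad\text{for all powers of two }r\in[1/N,\rho],
$$
where $z_r=(1-r)e^{ix}$. For a regular gap $|P(z_r)|\asymp r^2|Q(z_r)|$. By (3.2) and (A.5), for $t<\min(\frac12,\beta\delta)$,
$$
\mathbb P^x\big(|Q(z_r)|<Cr^{-s/\beta+\delta}\big)\le Cr^{t\delta-t^2/2\beta}\le Cr^{t\delta/2}.
$$
Summing over $r$ and using (B.3), we get
$$
\mathbb E_N\#\{\text{regular atypical gaps with }u\le L\}\le C_L\,\rho^{t\delta/2}.\tag{B.5}
$$

Next consider couples with $\Delta\le\rho$ whose first gap is typical. Choose a power of two $r\in[1/N,\rho]$ with $r\le\Delta\le2r$. If $\Delta$ is too small for this, take the least such power, $r_0<2/N$. Since $|P(z_r)|\le Cr^4|\hat Q(z_r)|$, we may use in (B.4)
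$$
\bar\varphi\le C\big(r^{4-\alpha/\beta-\delta}|\hat Q(z_r)|\big)^\alpha.
$$
By (A.6) and (3.2), the density of these couples is at most
$$
C_L\,(\Delta/r)^{2\beta-2}\,r^{-g-\alpha\delta-\delta}.
$$
For $\Delta<r_0$ we use $2\beta-2>-2$ and $\Delta\ge\frac12N^{-1-2\eta}$. The mean number of these couples is then at most
$$
C_L\,\rho^{1-g-\alpha\delta-\delta}+C_L\,N^{-(1-g-\alpha\delta-\delta-2\eta)}.\tag{B.6}
$$

Together, (B.5) and (B.6) prove the second assertion of (c). By (B.6) and step 3, the number of typical regular gaps with $u\le L$ is bounded in $L^2$ for each $\rho$. By (B.5), the number of the other regular gaps with $u\le L$ is small in $L^1$. This proves uniform integrability.

## Appendix C

We complete the proof of Theorem 1. By (a) and (b), the pair $(\Xi_N,p)$ is tight. Let $(\Xi,p)$ be a subsequential limit, and define $\mu$ from $p$ by (3.3). By (a), the limit is unchanged if we keep only the regular gaps. By (c), the points of $\Xi$ have distinct first coordinates.

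**1. The mass of $\Xi$ is given by $\mu$.** Let $G(p)\ge0$ be a bounded Lipschitz function of finitely many traces. The Cameron–Martin formula gives
$$
\mathbb E\big[G(p)\,\mu(dx)\big]=\mathbb E\,G\big(p+\tfrac\alpha\beta\mathbf e_x\big)\,\frac{dx}{2\pi}.
$$
Away from $x$, this shift multiplies $\mu(dx')$ by $\Delta^{-2g}$. Applying the formula twice, we get, off the diagonal,
$$
\mathbb E\big[G(p)\,\mu(dx)\mu(dx')\big]=\Delta^{-2g}\,\mathbb E\,G\big(p+\tfrac\alpha\beta(\mathbf e_x+\mathbf e_{x'})\big)\,\frac{dx\,dx'}{(2\pi)^2}.
$$

The same expressions arise from the humps. The two roots of a regular gap add $2\mathbf e_x+o(1)$ to the traces. The weight $q(x)^s$ shifts the other traces by $-\frac s\beta\mathbf e_x$, according to (A.8), and $2-s/\beta=\alpha/\beta$.

By (B.3) and uniform integrability, the conditional mean of $\Xi$ given $p$ is therefore exactly $\mu(dx)\,du$. By (B.4), (A.7), (3.2) and Fatou's lemma, the conditional mean measure of couples with $u,u'<L$ and $x\ne x'$ is at most $L^2\mu(dx)\mu(dx')$. There are no couples with $x=x'$.

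For continuous $\chi\ge0$, let $Y_L$ be the sum of $\chi(x)$ over the points of $\Xi$ with $u<L$. We have shown that
$$
\mathbb E[Y_L\mid p]=L\mu(\chi),\qquad\mathbb E[Y_L^2\mid p]\le L\mu(\chi^2)+L^2\mu(\chi)^2.
$$
Chebyshev's inequality gives
$$
Y_L/L\to\mu(\chi)\quad\text{in probability as }L\to\infty.\tag{C.1}
$$

**2. The heights are independent and uniform.** Let $\varphi(x,u)\ge0$ be continuous with compact support, and let $\phi$ be continuous with compact support in $(0,\infty)$. Consider
$$
\mathbb E_N\sum_{\rm regular}\phi(u_j)\,\chi(x_j)\,\exp\Big(-\sum_{i\ne j}\varphi(x_i,u_i)\Big).\tag{C.2}
$$
In the inner sum we replace $P$ by $(z-e^{ix_j})^2Q(z)$, which does not depend on $\ell_j$.

The two humps adjacent to the $j$-th have height at least $cN^{2\eta}h_j$ for both polynomials, by flatness. They lie outside the support of $\varphi$. All other humps keep their gaps, and their heights change by a factor $1+o(1)$. By tightness and (c), the replacement changes (C.2) by $o(1)$.

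After the replacement, (B.3) shows that (C.2) equals $c_N(\chi,\varphi)\int\phi\,du+o(1)$, where $c_N$ does not depend on $\phi$. We may pass to the limit by uniform integrability. Thus the joint mean measure of a point $(x,u)$ of $\Xi$ and of the remaining configuration is the product of $du$ with a measure on the other two variables.

Now condition on $\Xi$ having $n$ points with $u<L$, and list them in random order. The product structure says that the height of the first is uniform on $[0,L]$ and independent of its position and of the other points. By exchangeability the same holds for each of them. So the $n$ heights are independent and uniform, and independent of the positions.

**3. Conclusion.** We finish by the classical argument that identifies a limit of thinnings as a mixed Poisson process [21]. Put
$$
\chi(x)=\int_0^\infty\big(1-e^{-\varphi(x,u)}\big)\,du.
$$
For $L$ beyond the support of $\varphi$, step 2 gives
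$$
\mathbb E\,e^{-\Xi(\varphi)}=\mathbb E\prod_{u_i<L}\Big(1-\frac{\chi(x_i)}L\Big).
$$
By (C.1), the right side tends to $\mathbb Ee^{-\mu(\chi)}$ as $L\to\infty$. This is the Laplace functional of the Poisson process with random intensity $\mu(dx)\,du$. Every subsequential limit thus has this law, and Theorem 1 follows. ∎
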